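# Linear loss perturbations are no stronger than weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration via linear loss perturbations (EVILL) acts greedily on the minimiser of a regularised loss to which a random linear term has been added. In generalised linear bandits it is a form of perturbed history exploration (PHE). We ask how far a linear term can move the predictions when the model is a neural network. For diagonal networks and a class of two-layer networks, we show that the gradient of the data loss with respect to the predictions stays of the order of the weight decay $\lambda$, however large the perturbation. Deep ReLU networks obey a one-sided version of this bound. Consequently, every linear perturbation scheme has linear regret when $\lambda$ and the warm-up are fixed, whereas PHE has regret $\tilde O(\sqrt n)$ on the same diagonal and two-layer networks. Tuning does not close the gap: on a two-armed bandit parametrised by a diagonal network, the worst-case regret of optimally tuned EVILL is $n^{4/7}$, up to logarithmic factors.

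## 1 INTRODUCTION

Two simple changes can make a model-fitting routine explore. *Perturbed history exploration* (PHE) adds noise to the rewards (Kveton et al., 2020). *Exploration via linear loss perturbations* (EVILL) adds a random linear function of the parameters to the loss (Janz et al., 2024). Janz et al. show that in generalised linear bandits the second is a variant of the first, and they give a reward distribution on which only PHE is inconsistent. On this basis they recommend EVILL, define it for arbitrary smooth parametrisations, and name neural networks as a direction for future work.

A reward perturbation is defined in terms of predictions, while a linear perturbation depends on the coordinates in which the model is written. This suggests a question that comes before any choice of perturbation distribution:

> As the perturbation vector ranges over the whole space, which predictions can the perturbed minimiser make?

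In a linear model it can make all of them. In the networks studied here, an arm observed $N$ times is always predicted within $O(\lambda/N)$ of its empirical mean, where $\lambda$ is the regularisation parameter. Exploration calls for deviations of order $1/\sqrt N$.

Existing theory does not see this effect. The analyses of Janz et al. (2024) and Perneczky et al. (2026) concern generalised linear models. Guarantees for randomised exploration with networks typically take the width to be polynomial in the horizon, so that the network is nearly linear in its parameters (Zhang et al., 2021; Jia et al., 2022; Dai et al., 2022; Sun et al., 2025). Oliveira (2026) avoids linearisation, but regularises towards a random model in a norm on functions, which is generally not a linear perturbation in the parameters.

Our contributions are the following.

- We bound the effect of a linear perturbation on three kinds of network, uniformly over perturbations and over differentiable losses (Theorem 1).
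- We deduce that every linear perturbation scheme on these networks needs $\lambda$ of order at least $\sqrt n$ to have regret $O(\sqrt n)$ (Theorem 2).
- We show that PHE succeeds on the diagonal and two-layer networks with constant $\lambda$ and constant width (Proposition 1). This is the opposite separation to that of Janz et al.
- We determine, up to logarithms, the regret of EVILL on a two-armed diagonal network when its perturbation scale, regularisation and warm-up are all tuned to the horizon. The exponent is $4/7$ (Theorem 3).

## 2 PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[K]=\{1,\dots,K\}$ and $(y)_+=\max\{y,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\Phi$ is the standard normal distribution function.

**Bandits & regret.** There are $K\ge2$ arms. In round $t$ the learner plays $X_t\in[K]$ and observes $Y_t\sim\mathcal N(\mu_{X_t},1)$. The regret and the worst-case regret are
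$$R(n)=\sum_{t=1}^n\Big(\max_k\mu_k-\mu_{X_t}\Big),\qquad \bar R(n)=\sup_{\mu\in[-1,1]^K}\mathbb E R(n).$$
At the start of a given round, $N_k$ is the number of plays of arm $k$ and $S_k$ is the sum of its rewards. Every policy begins with a warm-up that cycles through the arms $\tau\ge0$ times.

**Regularised loss.** The learner models $\mu_k$ by $\phi_k(\theta)$, where $\theta$ is an unconstrained parameter vector, and we write $\phi=(\phi_1,\dots,\phi_K)$. For $\lambda>0$, the loss in round $t$ is
$$\mathcal L_t(\theta)=\frac12\sum_{i<t}\big(\phi_{X_i}(\theta)-Y_i\big)^2+\frac\lambda2\|\theta\|^2 .$$

**Examples.** We consider three models, all of them well specified.

**Example 1** (Diagonal network). Here $\theta=(u,v)\in\mathbb R^{2K}$ and $\phi_k(\theta)=u_kv_k$.

**Example 2** (Two-layer network). The arms have linearly independent features $x_k\in\mathbb R^d$. These are the rows of a matrix $A$ with $AA^\top\succeq s^2I$, $s>0$. For a width $m>K$,
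$$\phi_k(\theta)=b_0(x_k;\zeta)+\sum_{j=1}^m v_j\,\sigma\big(u_j^\top x_k+b_j(x_k;\zeta)\big),\qquad\theta=(v,u_1,\dots,u_m,\zeta).$$
The activation $\sigma$ is Lipschitz, and for some $\alpha>0$ it satisfies $\sigma(y)-\sigma(y')\ge\alpha(y-y')$ whenever $y\ge y'$. The identity and the leaky ReLU qualify. The $b_j$ are arbitrary continuous functions of further trainable parameters $\zeta$, so they may be biases, skip connections or whole subnetworks.

**Example 3** (Deep ReLU network and a safe arm). Arm 1 has known mean $\phi_1\equiv1$. Arm 2 has a unit feature vector $h_0$. With $h_l=(U_lh_{l-1})_+$, its prediction is the scalar $\phi_2(\theta)=U_Lh_{L-1}$, where $\theta=(U_1,\dots,U_L)$. The depth $L\ge2$ and the widths are arbitrary. In this example, $\bar R(n)$ is the supremum over $\mu_2\in[0,2]$.

## 3 EVILL ON NEURAL NETWORKS

A *linear perturbation policy* chooses a vector $W_t$ in each round after the warm-up, and then takes
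$$\theta_t\in\operatorname*{arg\,min}_\theta\ \mathcal L_t(\theta)+W_t^\top\theta,\qquad X_t\in\operatorname*{arg\,max}_k\ \phi_k(\theta_t).$$
The vector $W_t$ and all tie-breaking may depend arbitrarily on the history, the horizon and external randomness.

EVILL with scale $a>0$ is the policy that computes a minimiser $\hat\theta_{t-1}$ of $\mathcal L_t$ and sets
$$W_t=a\sqrt\lambda\,Z_t+a\sum_{i<t}Z'_{t,i}\,\nabla\phi_{X_i}(\hat\theta_{t-1}),$$
where $Z_t$ and $Z'_t$ are fresh standard Gaussian vectors. This is Algorithm 1 of Janz et al. (2024) for Gaussian rewards and unconstrained parameters.

### 3.1 Why do linear perturbations fail?

Adding $w^\top\theta$ to the loss moves the centre of the regulariser from the origin to the *anchor* $z=-w/\lambda$. In a network, the parameters that share a prediction form an unbounded curved set. The minimiser can approach a distant anchor by sliding along this set, and it then gains little from changing its predictions. The next theorem, proved in Appendix A, makes this precise.

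**Theorem 1.** *Let $\ell:\mathbb R^K\to\mathbb R$ be differentiable, let $w$ be any vector, and let $\theta$ be a global minimiser of*
$$\ell(\phi(\theta))+\tfrac\lambda2\|\theta\|^2+w^\top\theta .$$
*Then $r=\nabla\ell(\phi(\theta))$ satisfies the following.*

1. *In Example 1, $\max_k|r_k|\le\lambda$.*
2. *In Example 2, $\|r\|\le\dfrac{\lambda}{\alpha s}\sqrt{\dfrac m{m-K}}$.*
3. *In Example 3, if $\phi_2(\theta)>0$, then $r_2\le\lambda\,\phi_2(\theta)^{2/L-1}$.*

Let $B=\lambda$ in Examples 1 and 3, and let $B$ be the bound of part 2 in Example 2. For the squared loss, $r_k=N_k\phi_k(\theta)-S_k$. Hence, in Examples 1 and 2, every linear perturbation policy satisfies
$$|N_k\phi_k(\theta_t)-S_k|\le B\qquad\text{for all }k\in[K].\tag{1}$$

**Remark 1.** With the identity activation, the restriction to independent features is immaterial. The network computes $x\mapsto x^\top\beta$ with $\beta=\sum_jv_ju_j$. Applying part 2 to the standard basis gives $\|\nabla\ell(\beta)\|\le\lambda\sqrt{m/(m-d)}$ for $m>d$. This covers generalised linear likelihoods on arbitrary arm sets.

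### 3.2 Relation to weight decay and anchoring

For $w=0$, bounds of this kind are familiar. Weight decay on a diagonal network gives the lasso (Hoff, 2017), and dual-norm bounds on the gradient certify global optimality in factorised models (Bach et al., 2008; Haeffele and Vidal, 2017). Part 1 is also closely related to the global optimality conditions for problems with one quadratic constraint (Moré, 1993).

The point of Theorem 1 is its uniformity in $w$. The lasso already has $|r_k|=\lambda$ at each nonzero coordinate. Thus no perturbation moves a prediction further from the empirical mean than weight decay does by itself.

Regularising towards a random anchor, as in Pearce et al. (2020), is a linear perturbation. Theorems 1 and 2 therefore apply to that method too, provided the rewards are not also perturbed.

## 4 RESULTS FOR NEURAL BANDITS

We first compare arbitrary linear perturbations with PHE, and then turn to the tuning of EVILL.

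### 4.1 The separation of EVILL and PHE

**Theorem 2.** *Consider any linear perturbation policy, and let $M=\lceil\max\{4,B^2,\tau\}\rceil$.*

1. *In each of Examples 1–3, $\bar R(n)\gtrsim n/\sqrt M$ for all $n\ge4M$.*
2. *In Examples 1 and 2 with $\tau\ge1$, every instance with a suboptimal arm has $\mathbb ER(n)\ge c\,(n-K\tau)$, where $c>0$ depends only on $\mu$, $B$ and $\tau$.*

Given Theorem 1, the proof is a lock-in argument of the kind used for nearly greedy policies by Banihashem et al. (2023).

For fixed $K$, the warm-up costs regret of order $\tau$. Regret $O(\sqrt n)$ therefore forces $\tau=O(\sqrt n)$, and then $B=\Omega(\sqrt n)$.

**Remark 2.** In the neural tangent scaling, the activation is multiplied by $m^{-1/2}$ and the regulariser is centred at the initialisation. The first change replaces $\alpha$ by $\alpha/\sqrt m$, and the second is absorbed into $W_t$. For fixed features and activation, regret $O(\sqrt n)$ then requires $m\lambda^2=\Omega(n)$. At constant $\lambda$, the width must grow at least linearly with the horizon.

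Reward perturbations face no such barrier. By PHE with scale $a$ we mean the policy that, in each round, adds fresh $\mathcal N(0,a^2)$ noise to each past reward, minimises the resulting regularised loss and acts greedily.

**Proposition 1.** *In Examples 1 and 2, for $n\ge\max\{K,5\}$, PHE with $\tau=1$ and $a=B+\sqrt{6\log n}$ satisfies*
$$\bar R(n)\lesssim\big(B+\sqrt{\log n}\big)\sqrt{Kn\log n}.$$

Both results are proved in Appendix B.

### 4.2 Regret under the best tuning

Theorem 2 leaves open whether EVILL can be rescued by letting $\lambda$ grow with $n$. For the diagonal network, it can be rescued only in part.

**Theorem 3.** *Consider EVILL in Example 1.*

1. *For $n\ge3$, $\lambda>0$, $\tau\ge1$ and $a=\lambda/\sqrt\tau$,*
$$\bar R(n)\lesssim K(\tau+\lambda)+\frac{n\log n}\lambda+\lambda\Big(\frac{K^2n}\tau\Big)^{1/3}.$$
*If $n\ge K\log n$, a suitable choice of $\lambda$ and $\tau$ gives $\bar R(n)\lesssim(K\log n)^{3/7}n^{4/7}$.*

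2. *For $K=2$ and all sufficiently large $n$,*
$$\inf_{a>0,\ \lambda>0,\ \tau\ge0}\bar R(n)\gtrsim\frac{n^{4/7}}{\log^3n}.$$

The proof occupies Appendices C–E. The following heuristic explains the exponent.

Write $T=\lambda^2/a^2$. When the means are positive, EVILL fails to explore unless $T$ is at most about $\tau+\lambda$. When they are negative, an arm with $N$ observations is predicted optimistically with probability about $\sqrt{(T+\lambda)/N}$. Both $\tau$ and $\lambda$ are paid for in regret, so a tuning with regret $R$ has optimism probability at most about $\sqrt{R/N}$.

An arm that falls behind therefore collects only $N\approx n\sqrt{R/N}$ observations, that is, $N\approx n^{2/3}R^{1/3}$. A gap of $N^{-1/2}$ then goes undetected, which forces $R\gtrsim n^{2/3}R^{-1/6}$, or $R\gtrsim n^{4/7}$.

**Remark 3.** For $K=2$, $1\le\lambda\le n^{3/7}$ and $\tau=\lceil\min\{\lambda^2,n/\lambda\}\rceil$, part 1 gives $\bar R(n)\lesssim n\log(n)/\lambda$. In this range, part 1 of Theorem 2 is tight up to a logarithm.

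## 5 CONCLUSION

Whether a linear loss perturbation explores depends on how the model is parametrised. Writing each mean as a product of two weights leaves the bandit problem unchanged, yet it raises the best regret of EVILL to $\tilde\Theta(n^{4/7})$, while PHE retains $\tilde O(\sqrt n)$. Together with the example of Janz et al. (2024), this shows that neither method dominates the other.

The results concern exact, unconstrained minimisers. They do not cover early stopping or saturating activations, and the bound for deep ReLU networks is one-sided and for a single input. The exponent $4/7$ is proved only for the diagonal network and may differ for other architectures.

## A PROOF OF THE GRADIENT BOUND, THEOREM 1

With $z=-w/\lambda$, the point $\theta$ minimises
$$\Psi(\theta)=\ell(\phi(\theta))+\tfrac\lambda2\|\theta-z\|^2.$$

### A.1 Diagonal networks

Fix $k$ and use the orthonormal coordinates $\theta_\pm=(u_k\pm v_k)/\sqrt2$, so that $\phi_k=(\theta_+^2-\theta_-^2)/2$. Let $z_\pm$ be the corresponding coordinates of $z$. Stationarity gives
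$$(\lambda+r_k)\theta_+=\lambda z_+,\qquad(\lambda-r_k)\theta_-=\lambda z_-.\tag2$$

Changing the sign of $\theta_+$ preserves $\phi$, so optimality gives $\theta_+z_+\ge0$. If $\theta_+\neq0$, then (2) yields $\lambda+r_k\ge0$.

If $\theta_+=0$, then $z_+=0$. Moving $\theta_+$ to $t$ changes $\Psi$ by $(\lambda+r_k)t^2/2+o(t^2)$, so again $\lambda+r_k\ge0$.

The same argument for $\theta_-$ gives $\lambda-r_k\ge0$. ∎

### A.2 Two-layer networks

Assume $r\ne0$ and put $\gamma=\sqrt{m/(m-K)}$. We find a neuron whose output can be cheaply replaced by the others, and then use it to reduce the loss.

Let $h_j\in\mathbb R^K$ list the activations of neuron $j$ on the arms. Let $P$ be the orthogonal projection onto $\{q\in\mathbb R^m:\sum_jq_jh_j=0\}$. Its trace is at least $m-K$, so $P_{jj}\ge\gamma^{-2}$ for some $j$. Let $q$ be the $j$th column of $P$ divided by $P_{jj}$. Then
$$q_j=1,\qquad\|q\|\le\gamma,\qquad\textstyle\sum_iq_ih_i=0.$$
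Moving $v$ to $v+tq$ preserves $\phi$. By optimality the linear term in $t$ vanishes, so this move increases the regulariser by exactly $\lambda t^2\|q\|^2/2$.

Next let $y=A^\top(AA^\top)^{-1}r$, so that $Ay=r$ and $\|y\|\le\|r\|/s$. Let $\delta(t)$ be the change in $h_j$ when $u_j$ moves to $u_j-ty$. The assumptions on $\sigma$ give $\|\delta(t)\|=O(|t|)$ and
$$t\,r^\top\delta(t)\le-\alpha t^2\|r\|^2\qquad\text{for all }t\in\mathbb R.\tag3$$
Write $z_j$ for the block of $z$ corresponding to $u_j$.

*Case $v_j\ne0$.* Move $v$ to $v-v_jq$. Neuron $j$ now has output weight zero, so we may also move $u_j$ to $z_j$ without changing $\phi$. Optimality gives
$$\|u_j-z_j\|\le\gamma|v_j|.$$
Now start again from $\theta$ and move only $u_j$, to $u_j-tv_jy$ with $t\downarrow0$. By (3), the change in $\Psi$ is at most
$$-\alpha tv_j^2\|r\|^2+\lambda\gamma tv_j^2\|r\|/s+o(t).$$
The change is nonnegative, so $\|r\|\le\lambda\gamma/(\alpha s)$.

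*Case $v_j=0$.* Optimality forces $u_j=z_j$. Put $c=\gamma s/\|r\|$, and move $v$ to $v+tq$ and $u_j$ to $u_j-tcy$. The predictions change by $t\delta(tc)=O(t^2)$. By (3), the change in $\Psi$ is at most
$$-\alpha ct^2\|r\|^2+\frac{\lambda t^2}2\Big(\gamma^2+\frac{c^2\|r\|^2}{s^2}\Big)+o(t^2)=\gamma t^2\big(\lambda\gamma-\alpha s\|r\|\big)+o(t^2).$$
This gives the same bound. ∎

### A.3 Deep ReLU networks

Let $f=\phi_2(\theta)>0$, so that $h_L=f$ and every $h_l$ is nonzero. Put $E_l=h_lh_{l-1}^\top/\|h_{l-1}\|^2$. Its Frobenius norm is $t_l=\|h_l\|/\|h_{l-1}\|$, and $\prod_lt_l=f$.

For $c_l>0$, the positive part of $(U_l+(c_l-1)E_l)h_{l-1}$ is $c_lh_l$. By positive homogeneity, making this replacement in every layer changes the output to $f\prod_lc_l$. Along this family, $\Psi$ equals a constant plus
$$\ell\Big(1,f\prod_lc_l\Big)+\sum_l\Big[\beta_l(c_l-1)+\frac\lambda2t_l^2(c_l-1)^2\Big]$$
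for some reals $\beta_l$. Stationarity at $c_1=\dots=c_L=1$ gives $\beta_l=-r_2f$.

Take $c_i=c$, $c_j=1/c$ and all other $c_l=1$. The output is unchanged, so
$$r_2f\,\frac{(c-1)^2}c\le\frac\lambda2(c-1)^2\Big(t_i^2+\frac{t_j^2}{c^2}\Big).$$
Dividing by $(c-1)^2/c$ and taking the infimum over $c\ne1$ gives $r_2f\le\lambda t_it_j$. The two smallest $t_l$ have product at most $f^{2/L}$. ∎

## B REGRET OF LINEAR PERTURBATION POLICIES AND OF PHE

From now on, each arm has a sequence of rewards drawn in advance. Let $S_k(N)$ be the sum of the first $N$ rewards of arm $k$, let $\xi_k(N)=S_k(N)-\mu_kN$, and let $N_k(t)$ be the number of plays of arm $k$ in the first $t$ rounds.

We use the bound $\mathbb P(|Z|\ge x)\le e^{-x^2/2}$ for standard normal $Z$. We also use the following consequence of Ville's inequality:
$$\mathbb P\big(\exists N\ge0:\ \xi_k(N)\ge b+\varepsilon N\big)\le e^{-2b\varepsilon}\qquad(b,\varepsilon>0).\tag4$$
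The same holds for $-\xi_k$.

### B.1 Proof of Theorem 2

**Lemma 1.** *Let $M\ge4$ be an integer and $n\ge4M$. Suppose that, on an instance whose means all equal some number in $[-\frac12,\frac12]$, a policy has $\mathbb P(N_k(n)\le2M)\ge p$ for some arm $k$. Then $\bar R(n)\gtrsim p^2n/\sqrt M$.*

*Proof.* Raise $\mu_k$ by $M^{-1/2}$ and call the new law $\mathbb P'$. The event $E=\{N_k(n)\le2M\}$ involves only the first $2M$ rewards of arm $k$. For these rewards, the likelihood ratio $d\mathbb P/d\mathbb P'$ has second moment $e^2$ under $\mathbb P'$. By Cauchy–Schwarz, $\mathbb P'(E)\ge p^2e^{-2}$. On $E$, the regret is at least $(n-2M)/\sqrt M$. ∎

*Part 1, Examples 1 and 2.* Let all means be zero. Let $E_1$ be the event that, for every $t\le n$, $N_2(t)\ge M$ implies $N_1(t)\ge M$. Define $E_2$ by exchanging the two arms. At least one of these events occurs, so we may assume $\mathbb P(E_1)\ge1/2$. Intersect $E_1$ with the events
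$$S_1(N)\ge-2\sqrt M-N/\sqrt M\ \text{ for all }N,\qquad S_2(M)\le2\sqrt M.$$
By (4), the intersection has probability at least $\frac12-e^{-4}-e^{-2}\ge\frac13$. It is independent of $S_2(2M)-S_2(M)$, which is below $-11\sqrt M$ with probability $\Phi(-11)$.

Suppose all these events occur. Whenever $N_2=2M$, the warm-up is over and $N_1\ge M$. Then (1) and $B\le\sqrt M$ give
$$\phi_1(\theta_t)\ge-4/\sqrt M>\phi_2(\theta_t).$$
Thus $N_2(n)\le2M$, and Lemma 1 applies.

*Part 1, Example 3.* After the warm-up, arm 2 is played only if $\phi_2(\theta_t)\ge1$. Theorem 1 then gives
$$N_2-S_2\le N_2\phi_2(\theta_t)-S_2\le\lambda\le\sqrt M.$$
Take $\mu_2=1+M^{-1/2}$. With probability $\Phi(-2)$ we have $S_2(M)<M-\sqrt M$, and then arm 2 is played at most $M$ times.

*Part 2.* Fix a suboptimal arm $j$. With positive probability, $S_j(N)\ge(\mu_j-1)N-1$ for all $N$, by (4), and every optimal arm $k$ has $(S_k(\tau)+B)/\tau<\mu_j-2-B$. By (1), no optimal arm is then played after the warm-up. ∎

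### B.2 Proof of Proposition 1

Apply Theorem 1, with $w=0$, to the loss built from the perturbed rewards. The predictions $f_k$ of PHE satisfy
$$\big|N_kf_k-S_k-a\sqrt{N_k}\,Z_k\big|\le B,$$
where the $Z_k$ are standard normal given the past. We finish with the saturated-arm argument of Agrawal and Goyal (2013b).

Let $\beta=\sqrt{6\log n}$. Except with probability $1/n$, we have $|\xi_k(N)|\le\beta\sqrt N$ for all $k$ and all $N\le n$. Fix a round in which this holds at the current counts, and condition on the past. Write $\Delta_k=\max_j\mu_j-\mu_k$ and $\omega_k=a(1+\beta)/\sqrt{N_k}$.

The event $E=\{\max_k|Z_k|\le\beta\}$ has probability at least $1-n^{-2}$. On $E$, $|f_k-\mu_k|\le\omega_k$ for all $k$. Let $J$ minimise $\omega_k$ among the arms with $\Delta_k\le\omega_k$. On $E$,
$$\Delta_{X_t}=\Delta_J+\mu_J-\mu_{X_t}\le2\omega_J+\omega_{X_t}.$$

With probability at least $1/9$, $E$ occurs and a fixed optimal arm $k$ has $Z_k\ge1$. In that case $f_k\ge\mu_k$, so $\Delta_{X_t}\le\omega_{X_t}$, and hence $\omega_{X_t}\ge\omega_J$. It follows that $\omega_J\le9\,\mathbb E\omega_{X_t}$ and
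$$\mathbb E\Delta_{X_t}\le19\,\mathbb E\omega_{X_t}+2n^{-2}.$$
Sum over the rounds after the warm-up, using $\sum_tN_{X_t}^{-1/2}\le2\sqrt{Kn}$. The warm-up adds at most $2K$. ∎

## C THE DISTRIBUTION OF EVILL'S PREDICTIONS

The remaining appendices concern EVILL in Example 1. Put
$$T=\lambda^2/a^2,\qquad V(S)=\max\{\lambda,2S-\lambda\}.$$
For $g=(g_+,g_-)$ with nonzero entries and $|\rho|<1$, define
$$Q_{S,g}(\rho)=\frac1{2T}\left[\frac{V(S)\,g_+^2}{(1+\rho)^2}-\frac{V(-S)\,g_-^2}{(1-\rho)^2}\right].$$
Set $Q_{S,g}(\rho)=+\infty$ for $\rho\le-1$ and $-\infty$ for $\rho\ge1$. This function is nonincreasing in $\rho$ and nondecreasing in $S$.

**Lemma 2.** *In each round, EVILL's prediction for arm $k$ is $f_k=F(N_k,S_k,g_k)$, where the $g_k\sim\mathcal N(0,I_2)$ are independent of each other and of the past. Here $f=F(N,S,g)$ is the unique solution of*
$$f=Q_{S,g}(\rho),\qquad\rho=(Nf-S)/\lambda\in(-1,1).\tag5$$
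*For every real $c$,*
$$F(N,S,g)\ge c\iff Q_{S,g}\big((Nc-S)/\lambda\big)\ge c.\tag6$$
*Moreover, $F$ is nondecreasing in $S$, and the law of $F(N,S,g)$ has no atoms.*

*Proof.* The loss separates over arms. Fix one arm and use the coordinates of Appendix A.1. Among parameters with prediction $f$, the least value of $(\theta_+^2+\theta_-^2)/2$ is $|f|$. The unperturbed fit is therefore a soft threshold:
$$N\hat\theta_\pm^2=2(\pm S-\lambda)_+,\qquad\hat\theta_+\hat\theta_-=0.$$
The gradient of the prediction at this point is $(\hat\theta_+,-\hat\theta_-)$. Hence the anchor coordinates $z_\pm$ are independent centred Gaussians with variances
$$\frac{a^2}{\lambda^2}\big(\lambda+N\hat\theta_\pm^2\big)=\frac{V(\pm S)}T.$$
Different arms use disjoint entries of $Z_t$ and $Z'_t$, so their anchors are independent.

Almost surely $z_\pm\ne0$. Theorem 1 and (2) then give $|\rho|<1$ and $\theta_\pm=z_\pm/(1\pm\rho)$ for $\rho=r_k/\lambda$, which is (5).

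The map $c\mapsto Q_{S,g}((Nc-S)/\lambda)-c$ is nonincreasing, is strictly decreasing where finite, and vanishes at $f$. This gives uniqueness and (6), and monotonicity in $S$ follows from (6). Finally, for fixed $c$ the equality $Q_{S,g}((Nc-S)/\lambda)=c$ has probability zero. ∎

## D PROOF OF THE UPPER BOUND IN THEOREM 3

Here $a=\lambda/\sqrt\tau$, so $T=\tau$.

### D.1 The probability of optimism

**Lemma 3.** *For all $N\ge\tau$ and all $S$,*
$$\mathbb P\big(F(N,S,g)\ge(S+\lambda/2)/N\big)\gtrsim\sqrt{\tau/N}.$$

*Proof.* By (6), the event is
$$\tfrac49V(S)g_+^2-4V(-S)g_-^2\ge\frac\tau N(2S+\lambda).$$
If $S\ge-\lambda$, then $V(-S)\le V(S)$ and $2S+\lambda\le3V(S)$. It suffices that $|g_+|\ge3$ and $|g_-|\le\frac12$.

If $S<-\lambda$, then $2S+\lambda=-V(-S)$. It suffices that $|g_-|\le\frac12\sqrt{\tau/N}$. ∎

### D.2 Counting suboptimal plays

We charge suboptimal plays to plays of the optimal arm, following Agrawal and Goyal (2013a). Let arm 1 be optimal and put $\varepsilon=\log(n)/\lambda$. Fix an arm $k$ with gap $\Delta\ge4\varepsilon$, and set $M=6\lambda/\Delta$ and $c=\mu_1-\Delta/2$.

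Call a round after the warm-up *good* if
$$\xi_1(N_1)\ge-\lambda/2-\varepsilon N_1\quad\text{and}\quad\xi_k(N_k)\le\lambda/2+\varepsilon N_k.$$
Goodness is determined by the past. By (4), the expected number of rounds after the warm-up that are not good is at most 2.

In a good round, (5) gives $f_k<c$ if $N_k\ge M$, and $f_1>c$ if $N_1\ge M$. Suppose arm $k$ is played in a good round with $N_k\ge M$. Then $N_1<M$, and the event $E=\{\max_{j\ne1}f_j<c\}$ occurs.

In any good round, $(S_1+\lambda/2)/N_1\ge\mu_1-\varepsilon>c$. If also $N_1<M$, then Lemma 3 and independence across arms give
$$\mathbb P(X_t=1\mid\text{past})\gtrsim\sqrt{\tau/M}\;\mathbb P(E\mid\text{past}).$$
After the warm-up, arm 1 is played at most $M$ times while $N_1<M$. Summing over rounds, we obtain
$$\mathbb EN_k(n)\lesssim\tau+M+M^{3/2}/\sqrt\tau.$$

For any $\Delta_0\ge4\varepsilon$, treating the arms with gaps below $\Delta_0$ separately now yields
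$$\mathbb ER(n)\lesssim n\Delta_0+K\Big(\tau+\lambda+\frac{\lambda^{3/2}}{\sqrt{\tau\Delta_0}}\Big).$$
The choice $\Delta_0=4\varepsilon+\lambda(K^2/(n^2\tau))^{1/3}$ gives the first claim.

For the second, let $R=(K\log n)^{3/7}n^{4/7}$, $\tau=\lceil R/K\rceil$ and $\lambda=n\log(n)/R$. When $n\ge K\log n$, each term of the bound is $\lesssim R$. ∎

## E PROOF OF THE LOWER BOUND IN THEOREM 3

Throughout, $K=2$ and $n$ exceeds an absolute constant. For a small absolute constant $c_1>0$, fixed in Appendix E.4, put
$$M_-=\lceil n^{6/7}\rceil,\qquad M_+=\lfloor c_1n^{4/7}/\log^3n\rfloor.$$

**Layout of proof.** Appendix E.1 disposes of extreme values of $\tau$ and $\lambda$. For the remaining values we apply Lemma 1, by showing that one of two equal arms is starved with constant probability. Appendix E.2 reduces this to a run that starts from equal counts. Appendix E.3 treats large perturbations using negative means, and Appendix E.4 treats small perturbations using positive means.

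### E.1 Extreme tunings

If $\tau>M_+$, the warm-up alone costs at least $M_+$ on the instance $\mu=(1,-1)$.

Suppose $\lambda>M_+/16$. Use the same instance and put $t_0=\lfloor M_+/128\rfloor$. By Kolmogorov's inequality, with probability at least $1/2$ we have $|S_k(N)|\le2t_0\le\lambda/2$ for both arms and all $N\le t_0$.

When $|S_k|\le\lambda/2$, we have $V(\pm S_k)=\lambda$. By (6), $f_k\ge0$ if $|g_+|>3|g_-|$, and $f_k<0$ if $|g_-|>3|g_+|$. Thus arm 2 is played with constant probability in each round after the warm-up, up to round $t_0$. The warm-up alternates between the arms, so $\bar R(n)\gtrsim M_+$.

If $\tau\le M_+$ and $\lambda\le8\sqrt{M_-}$, then Theorem 2 gives $\bar R(n)\gtrsim n^{4/7}$.

We may therefore assume that both $M=M_-$ and $M=M_+$ satisfy
$$\tau\le M,\qquad8\sqrt M\le\lambda\le M/16.\tag7$$

### E.2 Restarting from equal counts

Write $\mathbb P_\tau$ for the law of EVILL with warm-up $\tau$, keeping $a$ and $\lambda$ fixed.

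**Lemma 4.** *If $\mu_1=\mu_2$, $\tau\le M$ and $2M\le n$, then*
$$\mathbb P_\tau(N_2(n)\le2M)\ge\tfrac12\,\mathbb P_M(N_2(n)\le2M).$$

*Proof.* Drive all runs with the same Gaussian vectors $g_k$ in each round, and break the null event of a tie in favour of arm 1.

Consider two runs such that the first has weakly larger rewards on arm 1 and weakly smaller rewards on arm 2. Suppose both are past their warm-ups and have the same counts. If the second plays arm 1, then so does the first, because $F$ is nondecreasing in $S$. Counts change by at most one per round. Hence, once the first run has played arm 2 no more often than the second, this remains so.

Now use the same rewards for the runs with warm-ups $\tau$ and $M$. Let $E$ be the event that the former has $N_2(2M)\le M$, and $E'$ the event that the latter has $N_2(n)\le2M$. By the comparison above, on $E\cap E'$ the former also has $N_2(n)\le2M$.

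Given the rewards, $E$ and $E'$ are independent, since they use the Gaussians of disjoint sets of rounds. By the comparison again, both conditional probabilities are nondecreasing in the rewards of arm 1 and nonincreasing in those of arm 2.

Harris's inequality states that two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance (Harris, 1960). Applied after negating the rewards of arm 2, it gives $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$. By symmetry, $\mathbb P(E)\ge1/2$. ∎

By Lemmas 1 and 4, it suffices to show that
$$\mathbb P_M(N_2(n)\le2M)\gtrsim1\tag8$$
for some $M\in\{M_-,M_+\}$ and some common mean $\pm\frac12$. Let $\mathcal G$ be the event that
$$\xi_1(N)\ge3\sqrt M-N/\sqrt M\ \text{ for all }N\ge M,\qquad-5\sqrt M\le\xi_2(N)\le0\ \text{ for }M\le N\le2M.$$

**Claim 1.** $\mathbb P(\mathcal G)\gtrsim1$.

*Proof.* With constant probability, $\xi_1(M)\ge3\sqrt M$ and $\xi_2(M)\in[-3\sqrt M,-2\sqrt M]$. Independently, with probability at least $1-e^{-2}$, (4) gives $\xi_1(M+j)-\xi_1(M)\ge-\sqrt M-j/\sqrt M$ for all $j$. Independently again, with probability at least $3/4$, Kolmogorov's inequality gives $|\xi_2(M+j)-\xi_2(M)|\le2\sqrt M$ for all $j\le M$. ∎

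From now on, fix reward sequences in $\mathcal G$ and start from $N_1=N_2=M$. Write $D=N_1-N_2$ and $\xi_k=\xi_k(N_k)$. Let $\eta=1+\rho\in(0,2)$, with $\rho$ given by (5) for arm 2. As long as $N_2\le2M$, we have
$$N_1\le2M+D,\qquad\xi_1\ge\sqrt M-D/\sqrt M,\qquad-\lambda\le\xi_2\le0.\tag9$$
In particular, $f_2\ge\mu_2-2\lambda/M\ge\mu_2-\frac18$.

### E.3 Large perturbations: $T\le n^{4/7}/1600$

Take $M=M_-$ and $\mu_1=\mu_2=-\frac12$. Consider a round with $D\ge0$ and $N_2\le2M$.

Arm 2 is played only if $f_2>(S_1-\lambda)/N_1$. By (7) and (9), this requires
$$\eta\ge\frac{D+N_2\xi_1/\lambda}{N_1}\ge x:=\frac{M^{3/2}/\lambda+D/2}{2M+D}.$$
Here $x\ge\sqrt M/(2\lambda)$ always, and $x\ge1/6$ when $D\ge M$.

We have $V(S_2)=\lambda$, $V(-S_2)\ge M-\lambda\ge M/2$ and $f_2\ge-1$. Since $(1-\rho)^2\le4$, equation (5) implies
$$g_-^2\le\frac8M\Big(2T+\frac{\lambda g_+^2}{\eta^2}\Big).$$
The density of $|g_-|$ is at most 1 and $\mathbb E|g_+|\le1$. Therefore arm 2 is played with probability at most
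$$4\sqrt{T/M}+3\sqrt{\lambda/M}\,/x.$$
Recall that $\lambda\le M_+=o(n^{4/7})$. This probability is thus at most
$$4\sqrt{T/M}+6\lambda^{3/2}/M=o(1)\qquad\text{when }D\ge0,$$
and at most
$$\big(\tfrac1{10}+o(1)\big)n^{-1/7}\le\frac M{8n}\qquad\text{when }D\ge M.$$

Stop the run when $D<0$ or $N_2>2M$. Up to the stop, the plays of arm 2 are dominated by independent Bernoulli variables with mean $o(1)$. The running averages of these variables form a reversed martingale. By the maximal inequality, with probability at least $3/4$, arm 2 takes at most a quarter of the first $j$ rounds for every $j$ up to the stop.

On this event, $D\ge j/2$ after $j$ rounds. So arm 2 is played at most $M/2$ times in the first $2M$ rounds, and $D\ge M$ thereafter.

The expected number of plays of arm 2 made from states with $D\ge M$, up to the stop, is at most $M/8$. By Markov's inequality, this number is at most $M/2$ with probability at least $3/4$.

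On both events, $D\ge0$ and $N_2\le2M$ throughout, so the stop never occurs. This proves (8).

### E.4 Small perturbations: $T>n^{4/7}/1600$

Take $M=M_+$ and $\mu_1=\mu_2=\frac12$. We show that weight decay favours the arm with more observations, and that this feedback amplifies a small lead. Define
$$\bar\eta=4\sqrt{M\log(n)/T},\qquad H=48\bar\eta M,\qquad U=D+\sqrt M.$$
Since $\bar\eta\le160\sqrt{c_1}/\log n$, we can fix $c_1$ so that $H\le M/(16\log n)$. Then also $\bar\eta\le1/16$.

Condition on $|g_+|\le2\sqrt{\log n}$ for both arms in all rounds. This event has probability at least $1-2/n$, and the vectors $g_k$ remain independent and identically distributed.

Consider a round with $N_2\le2M$ and $U\ge\sqrt M/2$, and put $f(g)=F(N_2,S_2,g)$. We have $f(g)\ge3/8$ and $V(S_2)\le2M$, so (5) gives $\eta\le\bar\eta$. Consequently $f(g)$ lies in a fixed interval of length $\omega=\lambda\bar\eta/M$, and
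$$\frac12-f(g)=\frac{\lambda(1-\eta)-\xi_2}{N_2}\in\Big[\frac\lambda{4M},\frac{2\lambda}M\Big].\tag{10}$$

**Claim 2.** *For every $g$ allowed by the conditioning, $F(N_1,S_1,g)\ge f(g)+\gamma$, where*
$$\gamma=\frac{\lambda U}{8M(N_1+\lambda)}.$$

*Proof.* Write $f=f(g)$ and
$$J=(S_1-N_1f)-(S_2-N_2f)=\xi_1-\xi_2+D\big(\tfrac12-f\big).$$
By (7), (9) and (10), $J\ge\sqrt M+\lambda D/(8M)$ when $D\ge0$, and $J\ge\sqrt M/2$ when $-\sqrt M/2\le D<0$. In either case $J\ge\lambda U/(8M)=(N_1+\lambda)\gamma$. Hence
$$\frac{N_1(f+\gamma)-S_1}\lambda=\rho+\frac{N_1\gamma-J}\lambda\le\rho-\gamma.$$

By (9), we also have $S_1-S_2=D/2+\xi_1-\xi_2\ge0$. In view of (6) and the monotonicity of $Q$, it is enough to prove that $Q_{S_2,g}(\rho-\gamma)\ge f+\gamma$.

This is immediate if $\rho-\gamma\le-1$. Otherwise, integrate the bound
$$-Q'_{S_2,g}(y)\ge\frac{2Q_{S_2,g}(y)}{1+y}\ge\frac{2f}\eta\ge1,$$
which holds for $-1<y\le\rho$, and use $Q_{S_2,g}(\rho)=f$. ∎

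Let $b$ be the probability of playing arm 1 minus that of playing arm 2. This is the drift of $U$, whose steps are $\pm1$.

**Claim 3.** *If $U\ge H$, then $b=1$. If $U<H$, then $b\ge U/(2H)$.*

*Proof.* By Claim 2, arm 2 is played only if $f(g_2)-f(g_1)\ge\gamma$. The two variables are independent and identically distributed, so
$$b\ge\mathbb P\big(|f(g_2)-f(g_1)|<\gamma\big).$$
Split their range into $\lceil\omega/\gamma\rceil$ intervals of length at most $\gamma$. By Cauchy–Schwarz, they fall in the same interval with probability at least $1/\lceil\omega/\gamma\rceil$. Finally, $N_1+\lambda\le3M+U$ gives
$$\frac\omega\gamma=\frac{8\bar\eta(N_1+\lambda)}U\le\frac H{2U}+\frac12.$$
So $\lceil\omega/\gamma\rceil$ equals 1 if $U\ge H$, and is at most $2H/U$ otherwise. ∎

Initially $U=\sqrt M$. If $H\le\sqrt M$, arm 2 is never played again and (8) holds.

Otherwise, let $\nu$ be the number of rounds until $U$ leaves $[\sqrt M/2,H)$, capped at $M$. The cap ensures that $N_2\le2M$ up to time $\nu$, so Claim 3 applies. Write $U'$ for the next value of $U$.

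Before time $\nu$, we have $bU\ge M/(8H)\ge1$, and so
$$\mathbb E\Big[\frac1{U'}\,\Big|\,\text{past}\Big]=\frac{U-b}{U^2-1}\le\frac1U.$$
By optional stopping, $U$ exits below $\sqrt M/2$ with probability at most $1/2$.

Next, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Before time $\nu$, this gives
$$\mathbb E[\log U'-\log U\mid\text{past}]\ge\frac bU-\frac1{U^2}\ge\frac1{2H}-\frac4M\ge\frac1{4H}.$$
Thus $\mathbb E\nu\le4H\log n\le M/4$, and the cap is reached with probability at most $1/4$.

With probability at least $1/4$, therefore, $U$ reaches $H$ within $M$ rounds. At that time $N_2\le2M$, and by Claim 3 arm 2 is never played again. This proves (8) and completes the proof of Theorem 3. ∎
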